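# Calmness for every right-hand side and the global invertibility of systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Behling and Iusem proved that the Jacobian of a calm, continuously differentiable system has locally constant rank on the solution set. We ask whether the rank becomes constant on the whole space when the system is square, coercive and calm for every right-hand side. A positive answer with full rank would allow calmness to replace nonsingularity in Hadamard's global inversion theorem. We show that this replacement is valid exactly in dimensions one and two. For every $n\ge3$ we construct a real analytic coercive system in $n$ unknowns that satisfies a global error bound for each right-hand side, with a constant depending on it. The system has 49 solutions for almost every right-hand side, and a circle of solutions together with isolated ones for all the others. The existence part of Hadamard's theorem survives in every dimension, provided that the Jacobian is nonsingular at one point.

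**Keywords** Calmness · error bound · nonlinear equations · Hadamard's theorem · branched covering

**Mathematics Subject Classification** 65H10 · 49J53 · 58C15 · 57M12

## 1 Introduction

We are concerned with the family of systems

$$H(x)=y, \tag{1}$$

where $H:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $y$ ranges over $\mathbb R^m$. We write $X(y)$ for the solution set, $J_H(x)$ for the $m\times n$ Jacobian and $\|\cdot\|$ for the Euclidean norm. The map $H$ is *coercive* if $\|H(x)\|\to\infty$ as $\|x\|\to\infty$.

**Definition 1** System (1) is *calm* at $x^*\in X(y)$ if there is $\omega>0$ such that

$$\omega\operatorname{dist}[x,X(y)]\le\|H(x)-y\| \tag{2}$$

for all $x$ near $x^*$. The map $H$ is *everywhere calm* if this holds for every $y$ and every $x^*\in X(y)$. The constant and the neighborhood may depend on $x^*$.

Affine maps are everywhere calm by Hoffman's bound [10], and so are maps whose Jacobian always has full rank. Behling and Iusem [1] proved a local converse. Near a point of calmness the solution set is a manifold, the rank of $J_H$ is constant on it, and the system is equivalent to one of full rank. Related structure theorems for the minimizers of a single objective were obtained by Rebjock and Boumal [15] under local hypotheses, and by Boumal, Criscitiello and Rebjock [2] under a global Polyak–Łojasiewicz inequality.

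Example 1 of [1] shows that the rank may vary off the solution set. That example, however, fails to be calm for some nearby right-hand sides. One may therefore hope that calmness for all right-hand sides closes the gap between calm and full rank systems. The natural test is Hadamard's theorem (see [6]): a coercive $C^1$ map of $\mathbb R^n$ to itself with everywhere nonsingular Jacobian is a diffeomorphism. Extensions of this theorem are surveyed in [8]. Does it remain true when "everywhere nonsingular" is replaced by "everywhere calm"?

Everywhere calm maps of nonconstant rank are familiar. The simplest is the polar coordinate map $(\rho,\theta)\mapsto\rho e^{i\theta}$. A closely related condition on the fibers of normal exponential maps characterizes taut submanifolds, as shown by Wiesendorf [17]. But the polar coordinate map is not coercive on the plane, and it becomes proper only when its domain is replaced by a cylinder. The difficulty is to have coercivity and a Euclidean domain together.

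We prove that the answer is yes for $n\le2$ (Theorem 2) and no for every $n\ge3$ (Theorem 1). The counterexample is real analytic, and for each $y$ it satisfies (2) on all of $\mathbb R^n$ with a constant $\omega_y$. We also prove that a coercive, everywhere calm $C^1$ map is onto as soon as its Jacobian has rank $m$ at one point (Theorem 3). We know of no earlier treatment of the question.

The counterexample is assembled from branched coverings, and two of the ideas behind it come from earlier work. Vitushkin [16], in connection with the Jacobian conjecture, built a branched covering of $\mathbb R^4$ whose regular part is contractible. Our Lemma 3 plays a similar role in dimension three. Montesinos-Amilibia [13] applied infinitely many local moves that make a branch set wild without changing the covering manifold. We use this device with a different move, designed to control the ramification set in the covering manifold.

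Section 2 contains the construction. The positive results and some examples are in Section 3, and Section 4 discusses consequences for iterative methods.

## 2 The main result

We often identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and we denote the closed unit disc by $\mathbb D$. The construction rests on the contrast between the maps

$$(z,s)\mapsto(z^j,s)\qquad\text{and}\qquad(\rho,\theta,s)\mapsto(\rho e^{ij\theta},s),\quad \rho\in[-1,1]. \tag{3}$$

For $j>1$ the first is not calm on its axis. The second is everywhere calm, and it arises by cutting two copies of the first open along their axes and gluing them together. We will glue seven coverings of $\mathbb R^3$ in this way so that the resulting manifold is again $\mathbb R^3$.

We need some terminology. A *line* in $\mathbb R^3$ is the image of a proper smooth embedding of $\mathbb R$. It need not be straight, and it may be knotted all the way out to infinity. Two lines are *equivalent* if a diffeomorphism of $\mathbb R^3$ carries one onto the other.

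A *cubic cover* of degree $d$ is a proper continuous map $p:N\to B$ of 3-manifolds, with $B$ smooth, having the following properties. Outside a closed smooth one-dimensional submanifold $\Sigma\subset B$, it is a $d$-sheeted covering. Over a neighborhood of each point of $\Sigma$, it consists of $d-3$ trivial sheets and one copy of $(z,s)\mapsto(z^3,s)$. We call $\Sigma$ the *branch set*. The *ramification set* $L\subset N$, where $p$ is not locally injective, is mapped homeomorphically onto $\Sigma$. Cubic covers of surfaces are defined in the same way. For $b$ branch points they satisfy $\chi(N)=d\chi(B)-2b$.

A cubic cover is determined by its monodromy, which can be any homomorphism from $\pi_1(B\setminus\Sigma)$ to the symmetric group on $d$ letters that sends meridians to 3-cycles. A diffeomorphism of bases that matches two monodromies lifts to a homeomorphism of the covers (see [5]). All curves, surfaces and tubes below are locally flat.

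Suppose that $\Lambda\subset N$ lies over a line and that, in tubular coordinates, $p(z,s)=(z^j,s)$ on a tube $\mathbb D\times\mathbb R$ around $\Lambda$, with $j\in\{1,3\}$. Using polar coordinates, replace this tube by $[0,1]\times S^1\times\mathbb R$. We denote the result by $N|\Lambda$ and call it $N$ *cut open along* $\Lambda$. It is homeomorphic to the complement of the open tube, and its homeomorphism type does not depend on the tubular coordinates.

The first lemma is the case of 3-cycles in a theorem of Liu and Osserman [12, Theorem 1.2], who credit this case to Fried. Their theorem says that the monodromy tuples in question form a single orbit of the pure braid group.

**Lemma 1** *Let $f,f'$ be cubic covers of $S^2$ of the same degree whose total spaces are spheres. Then every bijection between their branch sets is induced by an orientation-preserving diffeomorphism of $S^2$ that lifts to a homeomorphism of the covers.*

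We next describe a local move that reconnects two strands of the ramification set. Let

$$P(z)=\tfrac18(3z^5-10z^3+15z),\qquad p_0(z,s)=(P(z),s).$$

We have $P'(z)=\frac{15}8(z^2-1)^2$ and $P(\pm1)=\pm1$. Hence $p_0$ is a cubic cover of degree 5 whose branch set and ramification set are both $V=\{\pm1\}\times\mathbb R$.

**Lemma 2** *There is a cubic cover $q:\mathbb C\times\mathbb R\to\mathbb C\times\mathbb R$ that agrees with $p_0$ outside a compact set and whose ramification set consists of two lines, one in $\{s>0\}$ and one in $\{s<0\}$.*

*Proof* Fix a smooth nondecreasing function $\mu$ equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$.

*Step 1: inserting a crossing.* Let $a(s)=e^{\pm i\pi\mu(s)}$, with either sign. Take a smooth cutoff $\kappa$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put

$$P_s(z)=P(z)+\tfrac18\,\kappa(|z|/R)\big[10(1-a(s)^2)z^3+15(a(s)^4-1)z\big].$$

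For $|z|\le R$ we have $P_s'(z)=\frac{15}8(z^2-a(s)^2)^2$. On $R\le|z|\le2R$, the real derivative of the added term is $O(R^2)$, whereas $|P'|$ has order $R^4$. So for large $R$, the map $P_s$ is an orientation-preserving local diffeomorphism except at $\pm a(s)$, where it takes the values $\pm a(s)^5$.

Thus $q_1(z,s)=(P_s(z),s)$ is a cubic cover equal to $p_0$ outside a compact set. Its ramification set $\{(\pm a(s),s)\}$ is a two-strand braid with one crossing, whose sign we may choose.

*Step 2: bands.* Let $I=[-1,1]\times\{0\}$. For an integer $k$ and small $\delta>0$, consider the band with core $I$ and $k$ half twists,

$$B_k=\big\{\big(x+i\eta\sin(k\pi\mu(x)),\ \eta\cos(k\pi\mu(x))\big):|x|\le1,\ |\eta|\le\delta\big\}.$$

Let $V[B_k]$ be obtained from $V$ by deleting the two ends of the band, adding its two long sides and rounding corners. Then $V[B_0]$ consists of one line in $\{s>0\}$ and one in $\{s<0\}$. Up to compactly supported isotopy, $V[B_1]$ and $V[B_{-1}]$ are the two braids of Step 1.

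*Step 3: a symmetry of $p_0$ that twists the band.* Let $\tau$ be the diffeomorphism of the target that rotates each plane $\{\operatorname{Re}w=u\}$ about the real axis through the angle $\pi\mu(u)$. It preserves $V$.

The group $\pi_1(\mathbb R^3\setminus V,0)$ is freely generated by the meridians $m_-,m_+$ reached along the real axis. The map $\tau$ fixes $m_-$ and inverts $m_+$. Give the label $0$ to the sheet of $z=0$. Since $P$ maps $[-1,1]$ homeomorphically onto itself, both meridians move this sheet. By transitivity, their monodromies can be written $(0\,1\,2)$ and $(0\,3\,4)$. Conjugation by $(3\,4)$ fixes the first and inverts the second. Therefore $\tau$ has a lift $\tilde\tau$ that fixes the origin and satisfies

$$p_0\circ\tilde\tau=\tau\circ p_0 .$$

This lift preserves $V$, and it fixes $I$ pointwise by uniqueness of path lifting. It is the identity near $\{-1\}\times\mathbb R$ and equals $(z,s)\mapsto(\bar z,-s)$ near $\{1\}\times\mathbb R$, so it is a diffeomorphism. At an interior point $(x,0)$ of $I$, its derivative acts on the normal plane as the rotation through $\pi\mu(P(x))$, conjugated by the positive matrix $\operatorname{diag}(P'(x),1)$.

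Hence $\tilde\tau(B_0)$ is a thin band with core $I$ and exactly one half twist. It is therefore isotopic, relative to $V$, to $B_1$ or $B_{-1}$. For the appropriate sign in Step 1, some compactly supported diffeomorphism $h$ carries $\tilde\tau(V[B_0])$ onto the ramification set of $q_1$. The cubic cover

$$q=\tau^{-1}\circ q_1\circ h\circ\tilde\tau$$

has ramification set $V[B_0]$. Outside a compact set it equals $\tau^{-1}\circ p_0\circ\tilde\tau=p_0$. □

Applying this move infinitely often, we obtain a cover that becomes a solid tube when it is cut open, once one unramified curve has been removed.

**Lemma 3** *There are a cubic cover $p:N\to\mathbb R^3$ of degree 13, whose branch set is a single line $\Sigma$, and a nonempty open family $\mathcal L$ of straight lines with the following property. Every $\ell\in\mathcal L$ disjoint from $\Sigma$ has a lift $\Lambda\subset N$ such that*

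$$(N\setminus\Lambda)|L\ \text{ is homeomorphic to }\ \mathbb D\times\mathbb R, \tag{4}$$

*where $L$ is the ramification set of $p$.*

*Proof* *Step 1: two covers of the sphere.* The permutations

$$(1\,2\,4),\quad(4\,5\,6),\quad(4\,6\,5),\quad(2\,3\,4),\quad(1\,4\,3) \tag{5}$$

generate a transitive group, and their product from left to right is the identity. They define a cubic cover $f$ of $S^2$ of degree 6 with branch points $y_1,\dots,y_5$. Its total space has Euler characteristic $12-10=2$, so it is a sphere.

Call an open disc in $S^2$ *good* if it contains exactly two branch points and their 3-cycles, computed within the disc, have exactly one letter in common. Over a good disc, $f$ consists of one trivial sheet and a component equivalent to $P:\mathbb C\to\mathbb C$.

By (5) there are disjoint good discs $D_{12}$ and $D_{34}$, where the indices name the enclosed branch points. Apply Lemma 1 with $f'=f$ and the bijection $y_i\mapsto y_{i+1}$, indices modulo 5. This gives disjoint good discs $D_{23}$ and $D_{45}$. We shrink the four discs to thin neighborhoods of arcs, so that their closures do not cover $S^2$. A diffeomorphism then moves them all into an open hemisphere.

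We take two copies $f_\pm:S_\pm\to S^2$ of this cover. The branch points $y_i^+$ and the discs of $f_+$ lie in the open northern hemisphere. The branch points $y_i^-$ and the discs of $f_-$ lie in the open southern one. Let $f_0:S_0\to S^2$ be a cover of degree one.

*Step 2: a preliminary cover of $\mathbb R^3$.* Over $\{\|y\|\ge1\}=S^2\times[1,\infty)$, take the disjoint union of $f_+\times\mathrm{id}$, $f_-\times\mathrm{id}$ and $f_0\times\mathrm{id}$. Fix a point $e$ on the equator. Let $\Delta$ be the part of the equatorial plane where $\|y\|\ge1$ and $\|y-e\|\le\frac12$. Slit one sheet of each of the three covers along $\Delta$, and reglue these sheets cyclically. This gives a cubic cover $W$ of degree 13. Its branch set consists of ten rays and the arc $\alpha=\Delta\cap\{\|y-e\|=\frac12\}$, whose endpoints we call $y_0^+$ and $y_0^-$.

The regluing removes a half-ball around $\Delta$ from each of the three products. It inserts in their place the threefold cyclic cover of that half-ball branched along $\alpha$. This cover is a ball, attached along three disjoint discs. So $W$ is the boundary connected sum of the three products, and $\partial W$ is a sphere. It covers the unit sphere with the twelve branch points $y_i^\pm$, $0\le i\le5$.

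Next take the cubic cover of a disc with monodromies $(0\ \ 2i{-}1\ \ 2i)$, $1\le i\le6$. It is connected and has Euler characteristic $13-12=1$, so it is a disc. Its product with an interval is a cubic cover of a ball by a ball, of degree 13, branched along six arcs. By Lemma 1 we can glue this cover to $W$ with any prescribed matching of the twelve branch points. We make the six arcs join

$$y_0^\pm\text{ to }y_1^\pm,\qquad y_2^\pm\text{ to }y_3^\pm,\qquad y_4^\pm\text{ to }y_5^\pm. \tag{6}$$

Diffeomorphisms of $S^2$ extend over the ball, so after rounding corners we have a cubic cover $N\to\mathbb R^3$.

The part of $N$ over $\{\|y\|\le2\}$ is a 3-sphere with three open balls removed. The part over $\{\|y\|\ge2\}$ is $(S_+\sqcup S_-\sqcup S_0)\times[2,\infty)$. Compactifying the end $S_0\times[2,\infty)$ by a point $\infty_0$ gives a manifold $\widehat N\cong S^2\times\mathbb R$. Each of the two ends of $\widehat N$ contains five ramification rays, numbered $1,\dots,5$.

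*Step 3: reconnecting the rays.* In both ends and for every integer $k\ge3$, we alter the map over $D\times(k-\frac12,k+\frac12)$. Here $D$ runs through $D_{12},D_{34}$ if $k$ is odd, and through $D_{23},D_{45}$ if $k$ is even. Identify the component of degree 5 with $p_0$ by product coordinates in which level $k$ is $s=0$. Then replace $p_0$ by the map $q$ of Lemma 2.

These regions are disjoint and form a locally finite family. We thus get a cubic cover $p:N\to\mathbb R^3$ with the same total space. In its ramification set $L$, the two rays belonging to each disc used at level $k$ are joined to each other just below that level, and again just above it.

The sphere $S_\pm\times\{k\}$ meets $L$ exactly once, transversally. It does so on ray 5 if $k$ is odd and on ray 1 if $k$ is even. Between levels $k$ and $k+1$, the set $L$ is a single arc. This arc uses the rays in the order $5,4,3,2,1$ for odd $k$, and in the reverse order for even $k$. By (6), the part of $L$ between $S_+\times\{3\}$ and $S_-\times\{3\}$ is also a single arc. It passes successively over

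$$y_5^+,\,y_4^+,\,y_3^+,\,y_2^+,\,y_1^+,\,y_0^+,\,y_0^-,\,y_1^-,\,y_2^-,\,y_3^-,\,y_4^-,\,y_5^-.$$

Consequently $L$ is connected and noncompact, and $\Sigma=p(L)$ is a line.

The spheres $S_\pm\times\{k\}$, $k\ge3$, divide $\widehat N$ into shells $S^2\times[0,1]$. Choose a thin tube around $L$ that meets each sphere in one meridian disc. We claim that removing the open tube from a shell leaves a ball. Indeed, place the shell in $S^3$. Its two complementary balls, joined by the tube, form a ball with locally flat boundary. By the Schoenflies theorem [3], the closure of the complement of this ball is a ball.

The resulting balls form a doubly infinite chain in which consecutive members meet in a disc. Hence

$$\widehat N|L\cong\mathbb D\times\mathbb R. \tag{7}$$

*Step 4: disposing of the third end.* Let $\mathcal L$ consist of the straight lines that miss the closed unit ball and cross the equatorial plane transversally at an interior point of $\Delta$. This family is open, and it contains the perpendiculars to that plane through such points.

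Suppose that $\ell\in\mathcal L$ misses $\Sigma$. Orient $\ell$, and let $\Lambda$ be the lift that begins in $S_0\times[2,\infty)$. Since $\ell$ crosses $\Delta$ once, $\Lambda$ ends in $S_+\times[2,\infty)$ or in $S_-\times[2,\infty)$. So $\Lambda\cup\{\infty_0\}$ is a proper ray in $\widehat N\setminus L$.

A ball around $\infty_0$ together with a thin tube around $\Lambda$ forms a closed neighborhood of this ray, disjoint from $L$. This neighborhood is a copy of $\mathbb C\times[0,\infty)$ in which the ray is $\{0\}\times[1,\infty)$. The map

$$(z,t)\mapsto\Big(z,\ \frac t{1+t}+|z|\,t\Big)$$

is a homeomorphism of the half-space onto the complement of the ray, and it fixes the boundary. Extended by the identity, it gives a homeomorphism $\widehat N\to N\setminus\Lambda$ that is the identity near $L$. Now (4) follows from (7). □

We have little control over how the line $\Sigma$ is knotted. The next lemma shows that no control is needed.

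**Lemma 4** *For every line $\Sigma\subset\mathbb R^3$ there is a cubic cover $\mathbb R^3\to\mathbb R^3$ of degree 7 whose branch set consists of three disjoint lines, each equivalent to $\Sigma$.*

*Proof* *Step 1: obtaining $\Sigma$ by crossing changes.* After a translation, $\Sigma$ misses the axis $\{0\}\times\mathbb R$. Then $|z|\ge\delta(s)$ on $\Sigma$ for some positive smooth function $\delta$. Applying $(z,s)\mapsto((1+s^2)z/\delta(s),s)$, we may assume that the projection of $\Sigma$ to $\mathbb C$ is proper. By general position, $\Sigma=\{(c(t),h(t)):t\in\mathbb R\}$, where $c$ is a proper immersion whose multiple points form a closed discrete set of transverse double points.

Two lines over $c$ that have the same upper strand at every double point are equivalent. To see this, note that near each $z\in\mathbb C$ there is a smooth family of increasing affine maps of $\mathbb R$ carrying the heights of the first line to those of the second. A partition of unity on $\mathbb C$ combines these families into a diffeomorphism of $\mathbb C\times\mathbb R$.

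The line $\Sigma^0=\{(c(t),t)\}$ is equivalent to a straight line, by means of $(z,s)\mapsto(z-c(s),s)$. At each double point where $\Sigma^0$ and $\Sigma$ disagree, let $\gamma_k$ be the vertical segment joining the two strands of $\Sigma^0$. Inside an arbitrarily thin solid cylinder around $\gamma_k$, we can change the crossing by applying a compactly supported vertical diffeomorphism to one strand only. Making all these changes produces a line equivalent to $\Sigma$.

*Step 2: positioning the segments.* Let $V_1,V_2,V_3$ be distinct vertical straight lines. Let $b$ be the cubic cover with monodromies $(0\,1\,2)$, $(0\,3\,4)$ and $(0\,5\,6)$ around them. It is the product of $\mathbb R$ with a connected cover of the plane of Euler characteristic $7-6=1$, so its total space is $\mathbb R^3$. Its monodromy group is transitive and generated by 3-cycles, so it is the alternating group $A_7$.

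Choose diffeomorphisms $\psi_i$ of $\mathbb R^3$ with $\psi_i(\Sigma^0)=V_i$. We are free to compose $\psi_i$ with any diffeomorphism that fixes $V_i$ pointwise. By general position we may thus assume that the arcs $\gamma_{i,k}=\psi_i(\gamma_k)$ are pairwise disjoint and meet $V_1\cup V_2\cup V_3$ only at their endpoints. They form a locally finite family.

The meridians at the two ends of $\gamma_{i,k}$, joined along this arc to a base point on it, have monodromies $\sigma$ and $\sigma'$. We claim that the $\psi_i$ can be chosen so that

$$\sigma\text{ and }\sigma'\text{ have disjoint supports, for every }i\text{ and }k. \tag{8}$$

Fix one arc $\gamma_{i,k}$ and an index $j\ne i$. Since $A_7$ is 3-transitive, there is $g\in A_7$ such that $\sigma$ and $g\sigma'g^{-1}$ are disjoint. Write $g$ as a product of 3-cycles. All 3-cycles are conjugate in $A_7$. Each factor is therefore the monodromy of a lasso, that is, a loop which follows a tail to $V_j$, circles $V_j$ once, and returns.

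These lassos can be taken outside any given closed ball centered at the origin that misses $\gamma_{i,k}$. Indeed, the complement of the ball and the three lines is connected, and it contains a horizontal plane with three punctures, which already carries the whole monodromy group. The arcs $\gamma_{i,k}$ leave every compact set, so we can choose the lassos for all the arcs to form a locally finite family.

By general position, we may take the tails to be disjoint embedded arcs that start at successive nearby points of their own $\gamma_{i,k}$ and otherwise miss all these arcs. Now push a finger of $\gamma_{i,k}$ along each of its tails and across $V_j$. This replaces $\sigma'$ by $g\sigma'g^{-1}$. Each push is a diffeomorphism supported in a thin ball that misses $V_i$. The supports are disjoint and locally finite, so all the pushes can be incorporated into the $\psi_i$. This proves (8).

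*Step 3: changing the crossings.* Choose the cylinders of Step 1 so thin that their images $U_{i,k}$ are disjoint, form a locally finite family, and meet the branch set only in the two strands. By (8), the two ramification arcs over $U_{i,k}$ lie in different components of $b^{-1}(U_{i,k})$.

On the component ramified over the strand to be moved, compose $b$ with the diffeomorphism that moves this strand. Leave $b$ unchanged elsewhere. The result is a cubic cover with the same total space, in which every $V_i$ has been replaced by a line equivalent to $\Sigma$. □

We can now put the pieces together.

**Theorem 1** *For every $n\ge3$ there are a real analytic coercive map $H:\mathbb R^n\to\mathbb R^n$ and a nonempty submanifold $\Gamma$ of codimension two, closed in $\mathbb R^n$, with the following properties.*

*(a) For every $y\in\mathbb R^n$ there is $\omega_y>0$ such that*

$$\omega_y\operatorname{dist}[x,X(y)]\le\|H(x)-y\|\quad\text{for all }x\in\mathbb R^n.$$

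*(b) If $y\notin\Gamma$, then $X(y)$ consists of exactly 49 points, at which $J_H$ is nonsingular.*

*(c) If $y\in\Gamma$, then $X(y)$ consists of an embedded circle, on which $J_H$ has rank $n-1$, and of 43 or 47 points, at which $J_H$ is nonsingular.*

*Proof* It suffices to treat $n=3$, since all the assertions pass to the product with the identity of $\mathbb R^{n-3}$.

*Step 1: seven covers.* Take $p$, $\Sigma$ and $\mathcal L$ from Lemma 3. Lemma 4 gives a cubic cover $b:\mathbb R^3\to\mathbb R^3$ with branch lines $\Sigma_i=\varphi_i(\Sigma)$, $i=1,2,3$, where the $\varphi_i$ are diffeomorphisms. Almost every straight line misses a given finite union of smooth curves. We can therefore choose $\ell_1,\ell_2,\ell_3\in\mathcal L$ successively so that, with $\Sigma_{3+i}=\varphi_i(\ell_i)$, the six lines $\Sigma_1,\dots,\Sigma_6$ are disjoint. Let $\Gamma$ be their union.

We use the following covers of $\mathbb R^3$, each with some marked curves.

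| Cover | Degree | Marked curves |
|---|---|---|
| $b$ | 7 | the ramification curves over $\Sigma_1,\Sigma_2,\Sigma_3$ |
| $\varphi_i\circ p$, for $i=1,2,3$ | 13 | $L$ over $\Sigma_i$, and the lift $\Lambda_i$ of Lemma 3 over $\Sigma_{3+i}$ |
| $\varphi_i$, for $i=1,2,3$ | 1 | $\ell_i$ over $\Sigma_{3+i}$ |

Every ramification curve is marked. Over each $\Sigma_k$ lie exactly two marked curves, and they have the same local degree $j$. This degree is 3 for $k\le3$ and 1 for $k\ge4$.

A proper smooth embedding can be approximated in the strong topology by an analytic one, and sufficiently close proper embeddings differ by an ambient diffeomorphism (see [9]). After composing all seven covers with one diffeomorphism, we may thus assume that $\Gamma$ is analytic. Choose disjoint closed tubes around its components, with analytic tubular coordinates.

*Step 2: gluing.* Cut the seven total spaces open along their marked curves. Over the tube around $\Sigma_k$ this produces two collars $[0,1]\times S^1\times\mathbb R$, each mapped by $(r,\theta,s)\mapsto(re^{ij\theta},s)$. Join them into a neck $[-1,1]\times S^1\times\mathbb R$ as follows. The point $(\rho,\theta,s)$ of the neck is $(\rho,\theta,s)$ in the first collar if $\rho\ge0$, and is $(-\rho,\theta+\pi,s)$ in the second if $\rho\le0$.

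We obtain a manifold $M$ without boundary and a continuous map $G:M\to\mathbb R^3$. The map is proper because it is proper on each of the seven pieces. Since $j$ is odd, on each neck we have

$$G(\rho,\theta,s)=(\rho e^{ij\theta},s). \tag{9}$$

Off the six cylinders $\{\rho=0\}$, the map $G$ is a local homeomorphism, and we use it to define charts. These charts are analytically compatible with the neck coordinates, because (9) is an analytic local diffeomorphism for $\rho\neq0$. Thus $M$ is an analytic manifold and $G$ is analytic. Its rank is 2 on the cylinders and 3 elsewhere.

A point outside $\Gamma$ has $7+3\cdot13+3=49$ preimages. The preimage of a point of $\Sigma_k$ consists of one circle $\{\rho=0,\ s=s_0\}$ and $49-2j$ nonsingular points.

*Step 3: $M$ is Euclidean space.* The piece $\mathbb R^3|\ell_i$ is $[0,\infty)\times S^1\times\mathbb R$. Attaching it to the $i$-th cut-open copy of $N$ only adds an open collar along the boundary cylinder of $\Lambda_i$. The union of these two pieces is therefore homeomorphic to $(N\setminus\Lambda_i)|L$, which is $\mathbb D\times\mathbb R$ by (4).

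So $M$ is obtained from the total space $\mathbb R^3$ of $b$ by removing three tubes $\mathbb D\times\mathbb R$ and gluing three such tubes back along their boundaries. Every homeomorphism of $S^1\times\mathbb R$ extends over $\mathbb D\times\mathbb R$: add the two ends to get a sphere bounding a ball, and extend by coning. Hence $M$ is homeomorphic to $\mathbb R^3$.

Homeomorphic smooth 3-manifolds are diffeomorphic [14], and diffeomorphic analytic manifolds are analytically diffeomorphic ([7]; see also [9, Chapter 2]). We may therefore regard $G$ as a coercive analytic map from $\mathbb R^3$ to itself.

*Step 4: the error bound.* At nonsingular points, calmness follows from the inverse function theorem. In the coordinates of (9),

$$\|G(\rho,\theta,s)-(0,s_0)\|=\sqrt{\rho^2+(s-s_0)^2},$$

which is the distance to the circle of solutions. Changes of coordinates are locally bi-Lipschitz, so $G$ is everywhere calm.

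It remains to control the growth at infinity. Let $R(t)=\max\{\|x\|:\|G(x)\|\le t\}$. Choose strictly increasing positive integers $m_k$ with $(k/(k-1))^{2m_k}\ge R(k+1)$, and put

$$g(u)=1+\sum_{k\ge2}\Big(\frac u{(k-1)^2}\Big)^{m_k}.$$

This function is entire, and $g(t^2)\ge R(t)$ for $t\ge2$. The map $\Phi(y)=g(\|y\|^2)\,y$ is an analytic diffeomorphism. Set $H=\Phi\circ G$ and replace $\Gamma$ by $\Phi(\Gamma)$. Then $H$ is everywhere calm, satisfies (b) and (c), and has $\|H(x)\|\ge\|x\|$ for large $\|x\|$.

Fix $y$ and consider the quotient $\|H(x)-y\|/\operatorname{dist}[x,X(y)]$ for $x\notin X(y)$. It is continuous and positive. By calmness it is bounded away from zero near the compact set $X(y)$, and its lower limit at infinity is at least 1. Its infimum $\omega_y$ is therefore positive, which proves (a). □

## 3 Related results and examples

We now show that the dimension in Theorem 1 cannot be lowered, and we determine what is left of Hadamard's theorem in general. Both proofs rely on the following result of Behling and Iusem [1, Theorem 1 and Corollary 1].

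**Lemma 5** *Let $H$ be $C^1$, let (1) be calm at $x^*\in X(y)$, and put $r=\operatorname{rank}J_H(x^*)$. Then, near $x^*$, the set $X(y)$ is a $C^1$ manifold of dimension $n-r$ on which $J_H$ has rank $r$.*

**Theorem 2** *If $n\le2$, then every coercive, everywhere calm $C^1$ map $H:\mathbb R^n\to\mathbb R^n$ is a diffeomorphism.*

*Proof* By Hadamard's theorem, it suffices to prove that the closed set $S=\{x:\det J_H(x)=0\}$ is empty. The set where $J_H=0$ is closed, and it is open by Lemma 5. Since $H$ is not constant, this set is empty. That settles $n=1$.

Let $n=2$ and suppose that $S\neq\emptyset$. For $x\in S$, let $C_x$ be the component of $X(H(x))$ containing $x$. By Lemma 5 and coercivity, $C_x$ is a Jordan curve contained in $S$. Any two such curves are equal or disjoint. So if $D_x$ denotes the closed disc bounded by $C_x$, we have

$$x'\in S\cap D_x\ \Longrightarrow\ D_{x'}\subset D_x. \tag{10}$$

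For any chain of these discs, the nonempty compact sets $S\cap D_x$ have a common point. By (10), the disc of that point lies in every member of the chain. Zorn's lemma now gives a minimal disc $D_x$, and (10) shows that its interior misses $S$.

Thus $H$ is an open map on the interior of $D_x$ and is constant on its boundary. The function $\|H(\cdot)-H(x)\|$ attains a positive maximum over $D_x$ at an interior point. This contradicts openness. □

In higher dimensions uniqueness is lost, but a single point of full rank still guarantees existence.

**Theorem 3** *Let $H:\mathbb R^n\to\mathbb R^m$ be $C^1$, coercive and everywhere calm, and suppose that $J_H$ has rank $m$ at some point. Then (1) is solvable for every $y$.*

*If moreover $m=n$, then there are an integer $d\ge1$ and a closed set $E$ of topological dimension at most $n-2$ such that, for every $y\notin E$, system (1) has exactly $d$ solutions with nonsingular Jacobian.*

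*Proof* We use three facts from dimension theory [11, Chapters III and IV]:

- A countable union of compact sets of dimension at most $k$ has dimension at most $k$.
- A subset of $\mathbb R^k$ has dimension $k$ exactly when it has an interior point.
- A set of dimension at most $k-2$ does not disconnect $\mathbb R^k$.

Let $\Omega$ be the open set where $J_H$ has rank $m$, and let $E=H(\partial\Omega)$. This set is closed by coercivity. We claim that $\dim E\le m-2$.

Take a point of $\partial\Omega$ and let $r<m$ be the rank there. After reordering the equations, there are $C^1$ coordinates $(u,v)\in U\times U'$ around this point in which

$$H(u,v)=(u,F(u,v)).$$

Here $U\subset\mathbb R^r$ and $U'\subset\mathbb R^{n-r}$ are open balls. The rank equals $r$ exactly where $\partial_vF=0$.

At such a point, Lemma 5 says that the solution set through it is locally an $(n-r)$-manifold. This manifold lies in $\{u\}\times U'$, so $F(u,\cdot)$ is constant near $v$. For fixed $u$, the set $\{v:\partial_vF(u,v)=0\}$ is therefore both open and closed in $U'$. It follows that the points of rank $r$ form a product $K\times U'$ with $K$ closed in $U$, and that $H(K\times U')$ is a continuous graph over $K$.

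If $r\le m-2$, this graph has dimension at most $m-2$. If $r=m-1$, then $\partial\Omega$ meets the chart in $\partial K\times U'$, with the boundary taken in $U$. Its image is a graph over $\partial K$. Since $\partial K$ has no interior point in $\mathbb R^{m-1}$, the dimension is again at most $m-2$. All these graphs are $\sigma$-compact, and countably many of them cover $E$. This proves the claim.

The open set $Y=\mathbb R^m\setminus E$ is thus dense and connected. The set $H(\Omega)\cap Y=H(\overline\Omega)\cap Y$ is nonempty, open and closed in $Y$, so it equals $Y$. Since $H(\overline\Omega)$ is closed, it is all of $\mathbb R^m$.

If $m=n$, the restriction $H:\Omega\cap H^{-1}(Y)\to Y$ is a proper local diffeomorphism. It is therefore a finite covering of the connected set $Y$, and $d$ is its number of sheets. □

In Theorem 1 the number of nonsingular solutions drops on a manifold of dimension $n-2$. So for $n\ge3$ the bound on $\dim E$ is attained. The next observation shows that the constants $\omega_y$ in that theorem must degenerate.

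**Proposition 1** *Let $H$ be as in Theorem 3, with $m=n$. Suppose that the constants $\omega$ in Definition 1 can be chosen bounded away from zero as $x^*$ ranges over any bounded set. Then $H$ is a diffeomorphism.*

*Proof* A nonsingular point $x^*$ is an isolated solution, so (2) gives $\|J_H(x^*)v\|\ge\omega\|v\|$ for all $v$. By the hypothesis and the continuity of $J_H$, the set of nonsingular points is closed. It is also open and nonempty, so it is $\mathbb R^n$, and Hadamard's theorem applies. □

Two elementary examples explain the remaining hypotheses.

*Example 1* The map $H(x_1,x_2)=(x_1,x_1x_2)$ is nonsingular off the line $X(0)=\{x_1=0\}$, and $\|H(x)\|\ge\operatorname{dist}[x,X(0)]$. It is thus everywhere calm. It is neither injective nor surjective, so coercivity cannot be dropped from Theorem 2 or Theorem 3.

*Example 2* For $n\ge2$, define $H:\mathbb R^n\to\mathbb R^{n+1}$ by $H(x)=(\|x\|^2-1)(x,1)$. This map is coercive. Off the unit sphere it is an injective immersion, because $x$ is recovered by dividing by the last component. Moreover, $X(0)$ is the unit sphere and $\|H(x)\|\ge\operatorname{dist}[x,X(0)]$. Hence $H$ is everywhere calm, while its rank drops to 1 on the sphere. A single extra equation therefore allows the rank to vary even in the plane.

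## 4 The theorems and iterative methods for nonlinear equations

Suppose that $J_H$ is locally Lipschitz and that (1) is calm at a solution. Then the Levenberg–Marquardt method with regularization parameter $\|H(x)-y\|^2$ converges quadratically to a solution from all nearby starting points [18, 4]. For the map of Theorem 1, this guarantee holds at every solution and for every right-hand side. The residual also bounds the distance to the solution set globally. Even so, no procedure that returns exact solutions can depend continuously on the data.

**Corollary 1** *For the map $H$ of Theorem 1, there is no continuous $\xi:\mathbb R^n\to\mathbb R^n$ with $H(\xi(y))=y$ for all $y$.*

*Proof* Such a map would be injective, so its image would be open by invariance of domain. The image is also the closed set $\{x:\xi(H(x))=x\}$. It would thus be all of $\mathbb R^n$, and $H$ would be injective, contrary to Theorem 1(b). □

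Theorem 3 gives continuation methods some compensation in the square case. Under its hypotheses, any two right-hand sides outside $E$ can be joined by a path that avoids $E$. By the covering property established in the proof, every nonsingular solution can be followed along the whole path without meeting a singular Jacobian.

Two questions remain open. The construction in Section 2 uses infinitely many local moves, and we do not know whether a polynomial map can have the properties in Theorem 1, even with other numbers of solutions. We also do not know whether the rank hypothesis in Theorem 3 is automatic when $m=n\ge3$.
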